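# Column Space Estimation from Wide and Sparsely Sampled Matrices: Sharp $\ell_{2,\infty}$ Rates at Every Noise Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the column space of a rank-$r$ matrix in $\mathbb R^{d_1\times d_2}$, $d_1\le d_2$, whose entries are observed with probability $p$ under heteroskedastic noise. The bound of Cai, Li, Chi, Poor and Chen for this problem contains a missing data term that persists without noise. So do its later refinements. We determine when this term can be removed and what replaces it. The governing quantity is $m_r=pd_2\min\{1,pd_1\}^r$.

For bounded rank, incoherence and condition number, a polynomial-time estimator has error proportional to the noise level once $m_r\gtrsim\log^2d_2$, even if most columns are empty. If $m_r$ is at most a small multiple of $\log d_2$, no estimator can remove the term. Outside this logarithmic window, we identify the minimax $\ell_{2,\infty}$ rate under Gaussian noise up to a constant factor. The upper bound also covers growing parameters, with explicit dependence on each.

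**Keywords:** subspace estimation, missing data, heteroskedastic noise, Cauchy–Binet formula, minimax rate

## 1 Introduction

Suppose that each entry of a rank-$r$ matrix $A^\star\in\mathbb R^{d_1\times d_2}$ is revealed with probability $p$, with additive noise of variance at most $\sigma^2$. When $d_2\gg d_1$, the column space can be learned from far fewer entries than the matrix itself. Let $\sigma_r^\star$ be the least nonzero singular value, and set
$$\nu=\frac{\sigma\sqrt{d_1d_2}}{\sigma_r^\star},\qquad m_k=pd_2\min\{1,pd_1\}^k .$$
Here $\nu$ compares the noise with a typical entry. For fixed $k$, $m_k$ is the order of the expected number of columns in which a given row is observed together with at least $k$ others.

For bounded rank, incoherence and condition number, the main theorem of Cai et al. [1] gives a relative $\ell_{2,\infty}$ error of
$$\underbrace{\frac{\nu}{\sqrt{m_0}}+\frac{\nu^2}{p\sqrt{d_1d_2}}}_{=:\ \psi_{\mathsf{noise}}}\ +\ \frac1{\sqrt{m_1}}\ +\ \frac1{d_1},\tag{1}$$
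up to logarithmic factors. They show that $\psi_{\mathsf{noise}}$ is necessary. The last term is a bias, which HeteroPCA removes [2, 3, 4]. The missing data term $m_1^{-1/2}$ remains, and it is then dominant whenever $\nu\ll1$. Matrix completion avoids this term, but needs $pd_1\gtrsim\log d_2$. That excludes the sparse regime which motivates the problem.

**Contributions.** We show that the last two terms of (1) should be replaced by
$$\min\Big\{\frac1{\sqrt{m_1}},\frac{\nu}{\sqrt{m_r}}\Big\}\ \text{ if } m_r\ge C\log^2d_2,\qquad\quad \frac1{\sqrt{m_1}}\ \text{ if } m_r\le c\log d_2 .$$
Multiplied by $\sqrt{\log d_2/d_1}$, the resulting expression is the minimax $\ell_{2,\infty}$ rate, logarithm included. Thus the rank affects the exponents of the rate. The upper bound comes from an estimating equation built on $(r+1)\times(r+1)$ minors. On noiseless data it vanishes at the truth for every sampling pattern, and its mean does not depend on the noise variances.

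**Paper organization.** Section 2 gives the model, Section 3 the results, and Section 4 an application. Section 5 discusses related work. Section 6 derives the upper bound from five lemmas, and Section 7 lists open questions. The appendices contain the remaining proofs.

## 2 Problem formulation

### 2.1 Models

We use the model of [1], with $d_1\le d_2=:d$.

**Low-rank matrix and incoherence.** Let $A^\star=U^\star\Sigma^\star V^{\star\top}$ be a compact SVD, with singular values $\sigma_1^\star\ge\dots\ge\sigma_r^\star>0$. Put $\kappa=\sigma_1^\star/\sigma_r^\star$ and $G^\star=A^\star A^{\star\top}$. Let
$$\mu=\max\Big\{\frac{d_1d_2\|A^\star\|_\infty^2}{\|A^\star\|_{\rm F}^2},\ \frac{d_1}{r}\|U^\star\|_{2,\infty}^2,\ \frac{d_2}{r}\|V^\star\|_{2,\infty}^2\Big\},$$
and let $\mu_1$ denote the middle quantity.

**Sampling and noise.** The indicators $\delta_{ij}$ are independent Bernoulli$(p)$ variables. We observe $A^\star_{ij}+N_{ij}$ when $\delta_{ij}=1$. The $N_{ij}$ are independent of each other and of the indicators, with mean zero and variance at most $\sigma^2$. Each either satisfies $|N_{ij}|\le R_0$, or is symmetric with $\mathbb P(|N_{ij}|>R_0)\lesssim d^{-12}$. Here $R_0^2/\sigma^2\lesssim p\sqrt{d_1d_2}/\log d$.

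Let $\omega^4$ bound every $\mathbb E[N_{ij}^4\mathbf 1\{|N_{ij}|\le R_0\}]$, and set $\nu_4=\omega\sqrt{d_1d_2}/\sigma_r^\star$. This adds no assumption, since $\omega^2=\sigma R_0$ is always valid. For Gaussian noise one can take $\nu_4=3^{1/4}\nu$.

**Goal.** We seek an orthonormal $U\in\mathbb R^{d_1\times r}$ for which $UR-U^\star$ is small, where $R$ is the orthogonal matrix minimizing $\|UR-U^\star\|_{\rm F}$.

### 2.2 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_{2,\infty}$ for the largest row norm, and $\|\cdot\|_\infty$ for the largest absolute entry. The symbol $\circ$ is the entrywise product. The vector $\operatorname{dg}(S)$ is the diagonal of $S$, and $\mathcal P_{\sf off}$ sets the diagonal to zero. The matrix $M_I$ consists of the rows of $M$ indexed by $I$, and $\operatorname{orth}(M)=M(M^\top M)^{-1/2}$.

The $j$th columns of $A^\star$ and $A^\star+N$ are $a_j^\star$ and $a_j$. Let $O_j=\{i:\delta_{ij}=1\}$ and $D_j=\operatorname{diag}((\delta_{ij}/p)_i)$. Implied constants are absolute unless stated otherwise.

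## 3 Main results

### 3.1 Algorithm: refinement by determinantal scores

Let $X\in\mathbb R^{d_1\times r}$ be an orthonormal estimate with rows $x_i$. Put $h_i=\|x_i\|^2$ and $\Pi=I-XX^\top$. Define the linear maps
$$\mathcal C(s)=\Pi\operatorname{diag}\big((\Pi\circ\Pi)^{-1}s\big)X,\qquad \mathcal M(S)=\Pi SX-\mathcal C\big(\operatorname{dg}(\Pi S\Pi)\big).$$
Since $\operatorname{dg}(\Pi\operatorname{diag}(z)\Pi)=(\Pi\circ\Pi)z$, the map $\mathcal M$ vanishes on diagonal matrices. We will see that $\mathcal M(G^\star)(X^\top G^\star X)^{-1}$ approximates the correction that moves $X$ into the true subspace.

**Two scores.** Fix a column and drop its index. By the Cauchy–Binet formula,
$$\ell(X,a):=\det\big([X,a]^\top D[X,a]\big)=p^{-(r+1)}\sum_{I\subseteq O,\ |I|=r+1}\det([X,a]_I)^2 .$$
Let $\ell_i$ be the part of this sum with $i\in I$. Let $g=-\frac12\nabla_X\ell$, with the gradient taken over all $d_1\times r$ matrices. Define
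$$Y^{\sf pair}=\mathcal M\big(\mathcal P_{\sf off}(Daa^\top D)\big),\qquad Y^{\sf det}=g+\ell X-\mathcal C\big((\ell_i-h_i\ell)_{i\le d_1}\big).$$
Both scores use only observed entries, and both have mean $\mathcal M(a^\star a^{\star\top})$. The second is identically zero when $a\in\operatorname{span}(X)$.

**A round.** A round uses $K=\lceil C\log d\rceil$ fresh groups of columns, each drawn with inclusion probability $q$. Given a pilot estimate $G_0$ of $G^\star$, put $\Lambda=X^\top G_0X$. For each group $J$, form $Y_J\Lambda^{-1}$, where $Y_J=q^{-1}\sum_{j\in J}Y_j$.

Let $\widehat Z$ be the rowwise median of these $K$ matrices, and replace $X$ by $\operatorname{orth}(X+\widehat Z)$. Here the median of $K$ vectors is the one around which the smallest ball contains more than $K/2$ of them.

**A pass.** Given a target accuracy $\mathcal E$, a pass consists of $T=\lceil\min\{\log_2(1/\mathcal E),30\log_2d\}\rceil$ rounds. Round $t$ uses
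$$q=\pi_t/K,\qquad \pi_t=\tfrac1{12}\big(T^{-1}+(T+1-t)^{-2}\big).$$
Note that $\sum_t\pi_t<1/4$.

> **Algorithm 1.** The inputs are the data, $p$, $r$, a choice of score, and $\mathcal E$. Each column is assigned independently to at most one batch. The batches are $J_0$ and $J_1$, each with probability $1/4$, and the groups of two passes.
>
> 1. Let $X$ contain the top $r$ eigenvectors of $G_0=4\sum_{j\in J_0}\mathcal P_{\sf off}(D_ja_ja_j^\top D_j)$. If $\mathcal E$ exceeds a small constant $c_3$, output $X$.
> 2. Run a pass. If $\mathcal E\ge d^{-30}$, output $X$.
> 3. On the space $\{Z:X^\top Z=0\}$, define
> $$F(Z)=\big(p^{-(r+1)/2}\det([X+Z,a_j]_I)\big)_{j\in J_1,\ I\subseteq O_j,\ |I|=r+1}.$$
> From $Z_0=0$, run $\lceil\log_2(1/\mathcal E)\rceil$ steps of $Z_{k+1}=Z_k-F'(0)^\dagger F(Z_k)$. Replace $X$ by $\operatorname{orth}(X+Z_k)$, using the last iterate. If $\mathcal E=0$, use the limit and output $X$.
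> 4. Run a second pass and output $X$.

No minors need to be enumerated. The quantity $\ell_i$ is the decrease in $\ell$ when $\delta_i$ is set to zero. By Cauchy–Binet, the normal equations in step 3 involve only determinants of order $r+1$ and their derivatives. The number of arithmetic operations is therefore polynomial in $d$ and $\log(1/\mathcal E)$, for every $r$.

### 3.2 Theoretical guarantees

Set $\alpha^2=\mu r\kappa^2+\nu^2$ and $\Gamma=\big(1+\frac{12\mu r}{pd_1}\big)^r$. Define
$$\mathcal E_{\sf pair}=\sqrt{\mu r^2\log d}\,\Big(\frac{\kappa\alpha}{\sqrt{pd_2}}+\frac{\alpha^2}{p\sqrt{d_1d_2}}\Big),\qquad \mathcal E_{\sf det}=\sqrt{\frac{\Gamma r\log d}{pd_2}}\,\big(\nu+\sqrt{\mu r}\,\nu_4^2\big).$$

**Theorem 1.** *Suppose that, for a large constant $c_0$ and small constants $c_1,c_2>0$,*
$$p\ge c_0\mu r\log^2d\,\max\Big\{\frac{\kappa^4}{\sqrt{d_1d_2}},\frac{\kappa^8}{d_2}\Big\},\qquad \nu^2\le\frac{c_1p}{\log d}\min\Big\{\frac{\sqrt{d_1d_2}}{\kappa^2},\frac{d_2}{\kappa^6}\Big\},\tag{2}$$
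$$\mu r\kappa^4\le c_2d_1,\qquad d_2\ge c_0\kappa^4(\mu r)^2\log^3d .\tag{3}$$
*Let $\mathcal E=\min\{\mathcal E_{\sf pair},\mathcal E_{\sf det}\}$ if*
$$pd_2\ge c_0\,\Gamma\kappa^4(\mu r)^6\log^2d,\tag{4}$$
*and let $\mathcal E=\mathcal E_{\sf pair}$ otherwise. Run Algorithm 1 with the corresponding score. With probability $1-O(d^{-10})$, its output satisfies*
$$\|UR-U^\star\|\lesssim\mathcal E,\qquad \|UR-U^\star\|_{2,\infty}\lesssim\sqrt{\frac{\mu r}{d_1}}\;\mathcal E .$$

The bound $\mathcal E_{\sf det}$ does not involve $\kappa$, and it vanishes with the noise. In particular, (4) gives exact recovery when $\sigma=0$, with geometric convergence.

**Remark 1.** The parameters $\mu,\kappa,\nu,\nu_4$ may be replaced throughout by upper bounds. The algorithm uses them only to choose the score and the numbers of iterations.

**Comparison with prior results.** We first state the result being improved, which also serves as our initialization. Assume (2) and $\mu_1r\kappa^4\le c_2d_1$. Let $G=\sum_j\mathcal P_{\sf off}(D_ja_ja_j^\top D_j)$, and let $U$ contain its top $r$ eigenvectors. Theorem 1 and Lemma 1 of [1], which allow any aspect ratio, give with probability $1-O(d^{-10})$
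$$\|UR-U^\star\|+\frac{\|G-G^\star\|}{\sigma_r^{\star2}}\lesssim\mathcal E_{\sf gen},\qquad\|UR-U^\star\|_{2,\infty}\lesssim\kappa^2\sqrt{\frac{\mu r}{d_1}}\,\mathcal E_{\sf gen},\tag{5}$$
where
$$\mathcal E_{\sf gen}=\kappa\alpha\sqrt{\frac{\log d}{pd_2}}+\frac{\alpha^2\log d}{p\sqrt{d_1d_2}}+\frac{\mu_1r\kappa^2}{d_1}.$$

- For bounded $r,\mu,\kappa$, conditions (2)–(3) are those of [1]. The bound $\mathcal E_{\sf pair}$ drops the last term of $\mathcal E_{\sf gen}$ and saves $\sqrt{\log d}$ in the second. Condition (4) becomes $m_r\gtrsim\log^2d$, and $\mathcal E_{\sf det}\asymp(\nu+\nu_4^2)\sqrt{\log d/m_r}$.
- For growing parameters, (3) is somewhat stronger than the hypothesis of [1], and $\mathcal E_{\sf pair}$ carries an extra factor $r\sqrt\mu$. The main gain there is $\mathcal E_{\sf det}$.
- The HeteroPCA bounds [2, 3] retain a missing data term. Deflated-HeteroPCA [4] is free of $\kappa$ for complete data. Applying it with the sampling error treated as noise again leaves a term that is positive at $\sigma=0$.
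- Guarantees for estimating both factors, such as [6, 7], require $pd_1\gtrsim\log d$. Condition (4) allows $pd_1$ to vanish polynomially.

### 3.3 Minimax lower bounds

Fix $r$, and fix constants $\bar\mu,\bar\kappa$ that are sufficiently large in terms of $r$. In this subsection, constants may depend on these three numbers.

Let $\mathcal P(\nu)$ consist of the rank-$r$ models with $\mu\le\bar\mu$, $\kappa\le\bar\kappa$, and Gaussian noise of variances at most $\nu^2\sigma_r^{\star2}/(d_1d_2)$. Assume (2)–(3) for $\bar\mu,\bar\kappa,\nu$. Define
$$\psi_-=\psi_{\sf noise}+\min\Big\{\frac1{\sqrt{m_1}},\frac\nu{\sqrt{m_r}}\Big\},\qquad\psi_+=\psi_{\sf noise}+\frac1{\sqrt{m_1}} .$$
Let $\mathsf L_{2,\infty}$ and $\mathsf L_2$ be the minima over orthogonal $Q$ of $\|\widehat UQ-U^\star\|_{2,\infty}$ and $\|\widehat UQ-U^\star\|$, respectively.

**Theorem 2.** *There is a constant $c>0$ such that every estimator $\widehat U$ satisfies the following.*

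*(a) For $1\le L\le\log d$,*
$$\sup_{\mathcal P(\nu)}\mathbb P\big(\mathsf L_{2,\infty}\ge c\psi_-\sqrt{L/d_1}\big)\ge e^{-L}/5 .$$
*If $m_r\le cL$, this holds with $\psi_+$ in place of $\psi_-$.*

*(b) If $r\ne2$, then*
$$\sup_{\mathcal P(\nu)}\mathbb P\big(\mathsf L_2\ge c\psi_-/\sqrt{\log d}\big)\ge1/5 .$$
*If also $m_r\le c$, this holds with $\psi_+$.*

**Corollary 1 (minimax rate).** *Let $\mathfrak R$ be the infimum of those $t$ for which some estimator has $\mathbb P(\mathsf L_{2,\infty}>t)\le d^{-2}$ throughout $\mathcal P(\nu)$. Then*
$$\mathfrak R\asymp\sqrt{\frac{\log d}{d_1}}\times\begin{cases}\psi_-,&m_r\ge C\log^2d,\\ \psi_+,&m_r\le c\log d,\end{cases}$$
*and Algorithm 1 attains this rate.*

*Proof.* We have $\Gamma\asymp\min\{1,pd_1\}^{-r}$ and $\mathcal E_{\sf pair}\asymp\psi_+\sqrt{\log d}$. If $\nu\ge1$, then $\psi_-=\psi_+$. If $\nu\le1$, then $\mathcal E_{\sf det}\asymp\nu\sqrt{\log d/m_r}$. Apply Theorem 1, and Theorem 2(a) with $L=\log d$. ∎

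For example, take $d_2=d_1^3$, $p=d_1^{-3/2}$ and $\nu\le1$, so that almost every column is empty. Ignoring logarithms, (1) equals $d_1^{-1/2}$ for every fixed rank. For $r=2$, the true relative error is $\min\{d_1^{-1/2},\nu d_1^{-1/4}\}$. For $r=3$, it is $d_1^{-1/2}$ even without noise.

## 4 A consequence for PCA with missing data

Let $a_j=Bf_j+\eta_j\in\mathbb R^{d_1}$ for $j\le n$, where the $f_j\sim\mathcal N(0,I_r)$ are independent. The $\eta_j$ have independent centered Gaussian entries of variance at most $\sigma^2$. Suppose that $r$, the condition number of $B$, and the incoherence of its column space are bounded. Suppose also that $C\log n\le d_1\le n$.

**Corollary 2.** *If $\sigma\sqrt{d_1}\le\sigma_r(B)$ and $np\min\{1,pd_1\}^r\ge\operatorname{polylog}n$, then with probability $1-O(n^{-10})$,*
$$\sqrt{d_1}\,\|UR-U^\star\|_{2,\infty}\le\frac{\sigma}{\sigma_r(B)}\sqrt{\frac{d_1}{np\min\{1,pd_1\}^r}}\;\operatorname{polylog}n .$$

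*Proof.* Gaussian concentration gives $\sigma_r^\star\asymp\sqrt n\,\sigma_r(B)$, $\kappa\lesssim1$ and $\mu\lesssim\log n$; see [1, Appendix A.2]. Condition on the $f_j$ and apply Theorem 1, with $\nu\lesssim1$. ∎

## 5 Further related work

Zhu, Wang and Samworth [5] observed that inverse probability weighting is inexact on noiseless data. Their primePCA refines it by regressing columns with more than $r$ observed entries on the current estimate. They prove noiseless convergence when a sufficiently large proportion of the data is observed. This is the closest predecessor of our refinement. Kim and Bayati [8] study column space recovery under random and active sampling. The one-sided completion methods of [9, 10] use products of pairs of entries.

The role of $r+1$ entries per column in identifiability was studied by Pimentel-Alarcón, Nowak and Boston [11]. Minors were used for completion in [12].

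Several of our tools are borrowed. Obtaining unbiasedness from determinant weights is the idea behind volume sampling [13] and determinantal averaging [14]. Estimating variances by inverting $\Pi\circ\Pi$ goes back to Rao [15]. The multivariate median is that of Nemirovsky and Yudin, as developed in [16]. Fresh samples in each iteration are used as in [17].

## 6 Analysis

### 6.1 Preliminaries

Replace $N_{ij}$ by $N_{ij}\mathbf 1\{|N_{ij}|\le R_0\}$. This preserves the zero mean and changes the data with probability $O(d^{-10})$. We may thus assume $\mathbb EN_{ij}^4\le\omega^4$.

Let $\varepsilon$ be a small absolute constant. The constants $c_0,\dots,c_3$ are chosen after $\varepsilon$, and implied constants do not depend on it. By (3), $d$ is large and $\gamma:=\sqrt{\mu r/d_1}\le1/4$. Define
$$\|Z\|_\gamma=\max\{\|Z\|,\ \|Z\|_{2,\infty}/\gamma\},\qquad\rho(X)=\|(I-U^\star U^{\star\top})X\|_\gamma .$$
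Then $\|U^\star\|_\gamma=1$, $\|ZB\|_\gamma\le\|Z\|_\gamma\|B\|$, and $\|Z\|_\gamma\le\sqrt{d_1}\|Z\|_{2,\infty}$.

The ideal correction of $X$ is
$$Z^\star=U^\star(X^\top U^\star)^{-1}-X .$$
It satisfies $X^\top Z^\star=0$ and $\operatorname{span}(X+Z^\star)=\operatorname{span}(U^\star)$.

For a random matrix or vector, put $\|Y\|_{\sf row}=\max_i(\mathbb E\|Y_{i,:}\|^2)^{1/2}$. For a batch $J$ with inclusion probability $q$, put $G_J=q^{-1}\sum_{j\in J}a_j^\star a_j^{\star\top}$. Every batch has $q\gtrsim\log^{-2}d$.

### 6.2 Key lemmas

All five lemmas assume (2)–(3) and are proved in Appendix A. The first controls the split and the initialization.

**Lemma 1.** *With probability $1-O(d^{-10})$, every batch satisfies $|J|\asymp qd_2$ and $\|G_J-G^\star\|\le\varepsilon\sigma_r^{\star2}/\sqrt{\mu r}$, and step 1 gives $\|G_0-G^\star\|\le2\varepsilon\sigma_r^{\star2}$ and $\rho(X)\le\varepsilon$.*

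From now on, condition on a split and on data in $J_0$ for which these conclusions hold. The other batches remain independent. In the remaining lemmas, $X$ is a fixed orthonormal matrix with $\rho=\rho(X)\le1/10$. Then $X^\top G^\star X\succeq0.99\sigma_r^{\star2}I$, so
$$\Lambda\succeq\tfrac12\sigma_r^{\star2}I,\qquad\tfrac12\sigma_r^{\star2}I\preceq X^\top G_JX\preceq2\Lambda .\tag{6}$$

**Lemma 2.**

*(a) We have $\|X\|_\gamma\le2$, $\|XR-U^\star\|_\gamma\le2\rho$ and $\|Z^\star\|_\gamma\le2\rho$.*

*(b) If $\|Z-Z^\star\|_\gamma\le1/2$, then $\rho(\operatorname{orth}(X+Z))\le4\|Z-Z^\star\|_\gamma$.*

*(c) For random $s$, $\|\mathcal C(s)\|_{\sf row}\le12\gamma\|s\|_{\sf row}$.*

*(d) If $S$ is symmetric with range in $\operatorname{span}(U^\star)$, then $\|\mathcal M(S)-Z^\star X^\top SX\|_\gamma\le48\gamma^2\rho^2\|S\|$.*

The next two lemmas give the means and variances of the scores.

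**Lemma 3.** *For either score, $\mathbb EY_J=\mathcal M(G_J)$.*

**Lemma 4.** *For the score and the value of $\mathcal E$ specified in Theorem 1,*
$$\sqrt{d_1}\,\big\|(Y_J-\mathbb EY_J)\Lambda^{-1}\big\|_{\sf row}\lesssim\frac{\mathcal E}{\sqrt{q\log d}}+\varepsilon\rho .$$

The last lemma handles arbitrarily small noise without further splitting.

**Lemma 5.** *Suppose that $\mathcal E<d^{-30}$ and $\rho\lesssim d^{-30}$. With probability $1-O(d^{-10})$, the iterates in step 3 satisfy $\|Z_k-Z^\star\|_{\rm F}\lesssim2^{-k}+d^{14}\mathcal E$ for all $k$.*

### 6.3 Proof of Theorem 1

By Lemma 2(a), it suffices to show $\rho(U)\lesssim\mathcal E$. If $\mathcal E>c_3$, this follows from Lemma 1. Assume $\mathcal E\le c_3$.

**Step 1: one round.** Condition on the data used before round $t$, and suppose $\rho=\rho(X)\le1/10$. Put $\bar Z=\mathcal M(G^\star)\Lambda^{-1}$. Lemmas 1 and 2 give
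$$\|\bar Z-Z^\star\|_\gamma\le2\rho\,\|X^\top G^\star X\Lambda^{-1}-I\|+96\gamma^2\kappa^2\rho^2\lesssim\varepsilon\rho .$$
Applying Lemma 2(d) to $G_J-G^\star$ and using Lemma 3, we also get
$$\|\mathbb EY_J\Lambda^{-1}-\bar Z\|_{2,\infty}\lesssim\gamma\rho\,\|G_J-G^\star\|/\sigma_r^{\star2}\le\varepsilon\rho/\sqrt{d_1}.$$

By Lemma 4 and Chebyshev's inequality, a given row of $Y_J\Lambda^{-1}$ is within
$$s=C\big(\mathcal E/\sqrt{\pi_t}+\varepsilon\rho\big)/\sqrt{d_1}$$
of that row of $\bar Z$, with probability at least $15/16$. By Hoeffding's inequality, with probability $1-d^{-11}$ this holds in every row for more than half of the groups.

On that event, the ball defining the median has radius at most $2s$ and contains one of these good vectors. Hence $\|\widehat Z-\bar Z\|_{2,\infty}\le3s$, and
$$\|\widehat Z-Z^\star\|_\gamma\lesssim\varepsilon\rho+\mathcal E/\sqrt{\pi_t}.$$
The choice of $T$ and $c_3$ makes $\mathcal E/\sqrt{\pi_t}\le\mathcal E\sqrt{12T}$ small. Lemma 2(b) therefore gives
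$$\rho_t\le\rho_{t-1}/2+C\mathcal E/\sqrt{\pi_t}\le1/10 .$$

**Step 2: one pass.** Iterate this inequality and use $\pi_t^{-1/2}\le\sqrt{12}\,(T+1-t)$. With probability $1-O(d^{-10})$,
$$\rho_T\le2^{-T}\rho_0+C\mathcal E\sum_{k\ge0}2^{-k}(k+1)\lesssim2^{-T}\rho_0+\mathcal E.\tag{7}$$
This proves the theorem when $\mathcal E\ge d^{-30}$.

**Step 3: very small noise.** Otherwise the first pass gives $\rho\lesssim d^{-30}$. By Lemmas 5 and 2(b), step 3 of the algorithm gives $\rho\lesssim d^{15}\mathcal E$. If $\mathcal E=0$, we are done. If not, (7) applied to the second pass gives $\rho\lesssim d^{-30}d^{15}\mathcal E+\mathcal E\lesssim\mathcal E$. ∎

## 7 Discussion

Pairs of observed entries determine when consistent estimation is possible. Sets of $r+1$ entries determine whether the error can decrease in proportion to the noise.

Several questions remain. Corollary 1 leaves open the window $c\log d<m_r<C\log^2d$, which spans a factor of order $(\log d)^{1/(r+1)}$ in $p$. Our spectral norm bounds match only up to logarithms, and the spectral lower bound omits $r=2$. We have not optimized the dependence on $r,\mu,\kappa$, or revisited the singular value estimates of [1]. It would also be useful to choose the score without a bound on the noise level.

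## Appendix A. Proofs for key lemmas

We use the matrix Bernstein inequality [18, Theorem 1.4]. Let $W_j$ be independent, centered, symmetric $n\times n$ matrices with $\lambda_{\max}(W_j)\le L$ and $\|\sum_j\mathbb EW_j^2\|\le v$. Then
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum_jW_j\Big)\ge t\Big\}\le n\exp\Big(-\frac{t^2}{2v+2Lt/3}\Big).\tag{8}$$

### A.1 Proof of Lemma 1

Let $v_j$ be the rows of $V^\star$. Apply (8) to $\pm(q^{-1}\mathbf 1\{j\in J\}-1)v_jv_j^\top$, with $L=v=\mu r/(qd_2)$ and $t=\varepsilon/(\kappa^2\sqrt{\mu r})$. By (3), the exponent is a large multiple of $\log d$. This gives the bound on $G_J$ for all batches. The scalar Chernoff bound gives $|J|\asymp qd_2$.

Consequently, the columns in $J_0$ form a matrix with the same column space as $A^\star$. Its dimensions, singular values and incoherence parameters are bounded in terms of those of $A^\star$, up to constant factors. Apply (5) to it, enlarging $\sigma$ by a constant factor if needed. Conditions (2)–(3) make $\kappa^2\mathcal E_{\sf gen}$ as small a constant as we wish. Since $\rho(X)\le2\|XR-U^\star\|_\gamma$, the claims follow. ∎

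### A.2 Proof of Lemma 2

(a) Let $H=X^\top U^\star$ and $E=(I-U^\star U^{\star\top})X$. The singular values of $H$ lie in $[\sqrt{1-\rho^2},1]$. The claims follow from
$$X=U^\star H^\top+E,\qquad XR-U^\star=ER+U^\star\big((H^\top H)^{1/2}-I\big),\qquad Z^\star=U^\star(H^{-1}-H^\top)-E .$$

(b) Since $\sigma_r(X+Z^\star)\ge1$, we have $\sigma_r(X+Z)\ge1/2$. Also,
$$(I-U^\star U^{\star\top})(X+Z)=(I-U^\star U^{\star\top})(Z-Z^\star),$$
which has $\gamma$-norm at most $2\|Z-Z^\star\|_\gamma$.

(c) By (a), $h_i\le h:=4\gamma^2\le1/4$. Row $i$ of $\Pi\circ\Pi$ has diagonal entry $(1-h_i)^2$ and off-diagonal sum $h_i(1-h_i)$. Their difference is at least $3/8$, so the absolute row sums of the inverse are at most 3.

Put $z=(\Pi\circ\Pi)^{-1}s$ and $P=XX^\top$. Then $\|z\|_{\sf row}\le3\|s\|_{\sf row}$. Row $i$ of $\mathcal C(s)$ is $z_ix_i-\sum_kP_{ik}z_kx_k$, whose norm is at most
$$\sqrt h\,|z_i|+\Big(\sum_kP_{ik}^2z_k^2\Big)^{1/2}.$$
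Since $\sum_kP_{ik}^2=h_i$, claim (c) follows. For deterministic $s$, we also obtain $\|\mathcal C(s)\|_\gamma\le12\|s\|_\infty$.

(d) Write $S=(X+Z^\star)B(X+Z^\star)^\top$, where $B=X^\top SX$. Then $\Pi SX=Z^\star B$ and $\Pi S\Pi=Z^\star BZ^{\star\top}$. The diagonal entries of the latter are at most $4\gamma^2\rho^2\|S\|$ in absolute value. Apply the last bound in (c). ∎

### A.3 Proof of Lemma 3

For the pair score, $\mathbb E\mathcal P_{\sf off}(Daa^\top D)$ differs from $a^\star a^{\star\top}$ by a diagonal matrix, which $\mathcal M$ annihilates.

Below, $I$ always has size $r+1$. Apply Cauchy–Binet to $[X,\Pi y]$, with and without row $i$. For every vector $y$, this gives
$$\sum_I\det([X,y]_I)^2=\|\Pi y\|^2,\qquad\sum_{I\ni i}\det([X,y]_I)^2=(\Pi y)_i^2+h_i\|\Pi y\|^2.\tag{9}$$
Write $\mathbb E_\delta$ for expectation over the sampling. By (9), $\mathbb E_\delta\ell=\|\Pi a\|^2$ and $\mathbb E_\delta(\ell_i-h_i\ell)=(\Pi a)_i^2$.

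For every full-rank $X'$,
$$\mathbb E_\delta\,\ell(X',a)=\det(X'^\top X')\;a^\top\big(I-X'(X'^\top X')^{-1}X'^\top\big)a .$$
Differentiating at $X'=X$ gives $\mathbb E_\delta g=\Pi aa^\top X-\|\Pi a\|^2X$. Therefore $\mathbb E_\delta Y^{\sf det}=\mathcal M(aa^\top)$. Finally, $\mathbb Eaa^\top-a^\star a^{\star\top}$ is diagonal. ∎

### A.4 Proof of Lemma 4

The columns are independent. It therefore suffices to bound
$$\mathcal V=d_1q^{-2}\sum_{j\in J}\|Y_j\Lambda^{-1}\|_{\sf row}^2 .$$

**The pair score.** Each entry of $a$ has second moment at most $\tau^2=\alpha^2\sigma_r^{\star2}/(d_1d_2)$. Put $S=\mathcal P_{\sf off}(Daa^\top D)$ and $W=SX$. Row $i$ of $W$ is the product of the independent factors $\delta_ia_i/p$ and $\sum_{k\ne i}\delta_ka_kx_k/p$. Hence
$$\|W\|_{\sf row}^2\le\frac{\tau^2}p\Big(\|a^\star\|^2+\frac{\tau^2r}p\Big).$$
We have $\mathbb E\|W\|^2\le d_1\|W\|_{\sf row}^2$ and $(\Pi S\Pi)_{ii}=-2W_{i,:}x_i+x_i^\top X^\top Wx_i$. With Lemma 2(c), these imply $\|Y^{\sf pair}\|_{\sf row}\lesssim\sqrt{\mu r}\,\|W\|_{\sf row}$. Since $\sum_{j\in J}\|a_j^\star\|^2\lesssim qr\sigma_1^{\star2}$,
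$$\mathcal V\lesssim\frac{\mu r^2}q\Big(\frac{\kappa^2\alpha^2}{pd_2}+\frac{\alpha^4}{p^2d_1d_2}\Big)\le\frac{\mathcal E_{\sf pair}^2}{q\log d}.$$

**The determinantal score.**

*Step 1: a conditional moment bound.* Let $\theta=\operatorname{tr}(X^\top DX)/r=\sum_i\delta_ih_i/(pr)$ and $b=1+3h/p$. Then $\Gamma=b^r$ and $b\le2/p$. Expanding one factor of $\theta$ gives
$$\mathbb E[\theta^k\mid S\subseteq O]\le\Big(1+\frac{|S|h}{pr}\Big)\max_i\mathbb E[\theta^{k-1}\mid S\cup\{i\}\subseteq O].$$
Since $2r+1\le3r$, iteration yields
$$\mathbb E[\theta^k\mid S\subseteq O]\le b^k\qquad\text{for }|S|\le r+2,\ k\le r.\tag{10}$$

Let $Q\succeq0$ be the matrix with $y^\top Qy=\ell(X,y)$. By (9), $\mathbb EQ=\Pi$. Hadamard's inequality and AM–GM give $\det(X^\top DX)\le\theta^r$ and $\ell(X,y)\le\theta^ry^\top Dy$. Thus $\|Q\|\le\theta^r/p$. Expanding $\ell$ over $I$ and using (10),
$$\mathbb E\,y^\top Q^2y\le\frac1p\sum_I\det([X,y]_I)^2\,\mathbb E[\theta^r\mid I\subseteq O]\le\frac\Gamma p\|\Pi y\|^2.\tag{11}$$

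*Step 2: separating the signal.* Write $a=Xc+\xi$, where $c=X^\top a^\star$. Then $\xi=w+n$, where $w=Z^\star c$ and $n$ is the noise. Column operations give
$$\ell(X+Z,a)=\ell(X+Z,\xi-Zc).$$
Differentiating at $Z=0$ gives $g(a)=Q\xi c^\top+g(\xi)$. The quantities $\ell$ and $\ell_i$ are the same for $a$ and $\xi$. Therefore
$$Y^{\sf det}(a)=Q\xi c^\top+Y^{\sf det}(\xi).\tag{12}$$

Set $\beta_0=\mu r\kappa\rho\,\sigma_r^\star/\sqrt{d_1d_2}$ and $\beta=\beta_0+\omega$. Since $\|c\|\le\sigma_1^\star\sqrt{\mu r/d_2}$, Lemma 2(a) gives
$$\|w\|_\infty\le2\beta_0,\qquad\|w\|\le2\beta_0/\gamma,\qquad\|\xi_i\|_{L^4}\le2\beta .$$

*Step 3: the linear term.* By (11), $\mathbb E(Qn)_i^2\le\sigma^2\mathbb E(Q^2)_{ii}\le\sigma^2\Gamma/p$. Next,
$$(Qw)_i=p^{-(r+1)}\sum_{i\in I\subseteq O}\det([X,e_i]_I)\det([X,w]_I).$$
By Cauchy–Schwarz, $(Qw)_i^2\le Q_{ii}\ell_i(X,w)\le\theta^r\ell_i(X,w)/p$. By (9) and (10), the mean of this is at most $\Gamma(w_i^2+h\|w\|^2)/p$. Hence
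$$\|Q\xi\|_{\sf row}^2\lesssim\Gamma(\sigma^2+\beta_0^2)/p.\tag{13}$$

*Step 4: the quadratic term.* In this step, $g$, $\ell$ and $\ell_i$ are evaluated at $\xi$. Let $\Delta_I=\det([X,\xi]_I)$. This is an affine function of the independent centered variables $n_k$, so
$$\|\Delta_I\|_{L^4}^2\lesssim\det([X,w]_I)^2+\omega^2\sum_k\det([X,e_k]_I)^2 .$$
Summing by means of (9),
$$\sum_{I\ni i}\|\Delta_I\|_{L^4}^2\lesssim\mu r\beta^2,\qquad\sum_I\|\Delta_I\|_{L^4}^2\lesssim d_1\beta^2.\tag{14}$$

For $i\in I$, expand along row $i$ to get $\Delta_I=\pm\xi_i\det(X_{I\setminus i})+\langle x_i,t_I\rangle$. The $k$th coordinate of $t_I$ is $\pm\det([X^{(-k)},\xi]_{I\setminus i})$, where $X^{(-k)}$ omits column $k$. Cauchy–Binet and the inequalities of Hadamard and Maclaurin give
$$p^{-r}\sum_{i\in I\subseteq O}\|t_I\|^2\le r\theta^{r-1}\xi^\top D\xi=:\Theta .$$
Since $g_{i,:}=-p^{-(r+1)}\sum_{i\in I\subseteq O}\Delta_It_I^\top$, we obtain
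$$\|g_{i,:}\|^2\le\frac{\ell_i\Theta}p,\qquad\ell_i^2\le\frac{2\ell_i(\xi_i^2\theta^r+h\Theta)}p,\qquad\ell^2\le\ell\,\theta^r\xi^\top D\xi.\tag{15}$$

For every $l$, $\mathbb E\Delta_I^2\xi_l^2\le4\beta^2\|\Delta_I\|_{L^4}^2$. Also $(r+1)/p+d_1\le d_1b$. The noise is independent of the sampling, so (10) gives, for $k\le r$,
$$\mathbb E[\Delta_I^2\,\theta^k\,\xi^\top D\xi\mid I\subseteq O]\le4\beta^2\|\Delta_I\|_{L^4}^2\,d_1b^{k+1}.$$
Expand the factors $\ell_i$ and $\ell$ on the right sides of (15) over $I$, and use (14). This gives
$$\mathbb E\|g_{i,:}\|^2+\mathbb E\ell_i^2\lesssim\mu r^2d_1\Gamma\beta^4/p,\qquad h\,\mathbb E\ell^2\lesssim hd_1^2\Gamma b\beta^4\lesssim\mu rd_1\Gamma\beta^4/p .$$
By Lemma 2(c),
$$\|Y^{\sf det}(\xi)\|_{\sf row}^2\lesssim\mu r^2d_1\Gamma\beta^4/p.\tag{16}$$

*Step 5: summing over columns.* By (6),
$$\sum_{j\in J}\|\Lambda^{-1}c_j\|^2=q\operatorname{tr}(\Lambda^{-1}X^\top G_JX\Lambda^{-1})\lesssim qr/\sigma_r^{\star2}.$$
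Combining this with (12), (13) and (16),
$$\mathcal V\lesssim\frac{\Gamma r}{qpd_2}\Big(\nu^2+(\mu r\kappa\rho)^2+\mu r(\nu_4+\mu r\kappa\rho)^4\Big)\lesssim\frac{\mathcal E_{\sf det}^2}{q\log d}+\frac{\Gamma\kappa^4(\mu r)^6}{qpd_2}\rho^2 .$$
The last term is at most $\varepsilon^2\rho^2$ by (4). ∎

### A.5 Proof of Lemma 5

Since $\mathcal E_{\sf pair}\ge d^{-1/2}$, condition (4) holds and $\mathcal E=\mathcal E_{\sf det}\ge\sigma/\sigma_r^\star$. Also $\Gamma\le d$, $p\ge1/d$ and $\|A^\star\|_{\rm F}\le\sqrt d\,\sigma_r^\star$. We use the notation of A.4, and give matrices $Z$ the Frobenius norm.

By (10) and Markov's inequality, with probability $1-O(d^{-10})$,
$$\max_{j\in J_1}\theta_j^r\le d^{12},\qquad\sum_{j\in J_1}\|n_j\|^2\le d^{12}\sigma^2 .$$

*Smoothness.* Let $\Phi_j(Z)$ be the linear map $y\mapsto(p^{-(r+1)/2}\det([X+Z,y]_I))_{I\subseteq O_j}$. For any vectors $y_0,\dots,y_r$, the corresponding vector of normalized minors has norm at most $\prod_k\|D_j^{1/2}y_k\|$.

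If $\|Z\|_{\rm F}\le d^{-10}$, the columns of $D_j^{1/2}(X+Z)$ have root mean square norm at most $(1+1/r)\max\{1,\sqrt{\theta_j}\}$. By AM–GM, the product of any $r$ or $r-1$ of their norms is $O(d^6)$. So on this ball, both $\|\Phi_j\|$ and the Lipschitz constant of $\Phi_j$ are $O(rd^6/p)=O(d^8)$.

The $j$th block of $F(Z)$ equals $\Phi_j(Z)(\xi_j-Zc_j)$. Define $\mathcal LZ=(\Phi_j(0)Zc_j)_{j\in J_1}$. On the same ball, the product rule gives
$$\|F'(Z)+\mathcal L\|\lesssim d^8\big((\|Z\|_{\rm F}+\rho)\|A^\star\|_{\rm F}+d^6\sigma\big)\lesssim\sigma_r^\star/d.\tag{17}$$
Moreover, $F(Z^\star)=(\Phi_j(Z^\star)n_j)_j$ has norm $O(d^{14}\sigma)$.

*Curvature.* Put $\tilde c_j=(\sum_{l\in J_1}c_lc_l^\top)^{-1/2}c_j$. By (6), $\|\tilde c_j\|^2\lesssim\mu r\kappa^2/d_2$. The matrices $W_j=Q_j\otimes\tilde c_j\tilde c_j^\top$ are positive semidefinite, and their means sum to $\Pi\otimes I$.

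Apply (8) to $\mathbb EW_j-W_j$ with $t=1/2$. We may take $L\lesssim\mu r\kappa^2/d_2$ and, by (11), $v\lesssim\Gamma\mu r\kappa^2/(pd_2)$. By (4), with probability $1-O(d^{-10})$,
$$\|\mathcal LZ\|^2=\sum_jc_j^\top Z^\top Q_jZc_j\ge\tfrac12\sum_j\|Zc_j\|^2\gtrsim\sigma_r^{\star2}\|Z\|_{\rm F}^2\quad\text{whenever }X^\top Z=0 .$$

*Convergence.* By (17), $F'(0)$ is injective and $\|F'(0)^\dagger\|\lesssim1/\sigma_r^\star$. The map $Z\mapsto Z-F'(0)^\dagger F(Z)$ therefore has derivative of norm at most $1/2$ on the ball. Hence
$$\|Z_{k+1}-Z^\star\|_{\rm F}\le\tfrac12\|Z_k-Z^\star\|_{\rm F}+Cd^{14}\mathcal E .$$
Since $\|Z^\star\|_{\rm F}+d^{14}\mathcal E\lesssim d^{-16}$, the iterates stay in the ball by induction. The claim follows. ∎

## Appendix B. Proofs for lower bounds

Constants in this appendix may depend on $r$. We use the methods of Le Cam and Assouad [19], and write $\mathsf H^2(P,P')=1-\int\sqrt{dP\,dP'}$.

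### B.1 Construction

Let $A^\star=WV^\top$. The rows $u_i$ of $W$ have norm at most 1. The rows in $\mathcal I=\{1,\dots,\lceil d_1/2\rceil\}$ cycle through $e_1,\dots,e_r$. The rows of $V$ are independent copies of a vector $v$ with density $\phi^2$, where $\phi$ is smooth, radial and supported in the unit ball. The noise is $\mathcal N(0,\tau^2)$, where $\tau$ is a small constant times $\nu$.

Outside an event of probability $Ce^{-cd}\le1/(20d)$, we have $V^\top V\succeq cd_2I$. Then $\sigma_r^\star\asymp\sqrt{d_1d_2}$ and $\mu,\kappa\lesssim1$, so the model belongs to $\mathcal P(\nu)$. A lower bound on a probability under this prior thus transfers to some member of $\mathcal P(\nu)$, at an additive cost of $1/(20d)$.

Any estimator $\widehat U$ yields an estimator $\widehat W=\widehat U\widehat U_{\mathcal I}^\dagger W_{\mathcal I}$ of $W$. Write $W=U^\star B$, where the singular values of $B$ are of order $\sqrt{d_1}$. Let $\widetilde U=\widehat UQ=U^\star+\Delta$ with $Q$ orthogonal. If $\|\Delta\|$ is small, then $\|\widetilde U_{\mathcal I}^\dagger\|\lesssim1$ and
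$$\widehat W-W=\Delta B-\widetilde U\widetilde U_{\mathcal I}^\dagger\Delta_{\mathcal I}B .$$
Hence
$$\|\widehat W-W\|_{2,\infty}\lesssim\sqrt{d_1}\,\mathsf L_{2,\infty},\qquad\|\widehat W-W\|_{\rm F}/\sqrt{d_1}\lesssim\mathsf L_2,\tag{18}$$
each provided its right side is below a small constant.

### B.2 The information in one column

**Lemma 6.** *Change row $i$ of $W$ from $u$ to $u'$, where $\|u\|=\|u'\|\le1$ and $\|u-u'\|=\delta$. Consider a column observed on $\{i\}\cup S$, with $i\notin S$. Let $\eta_S$ be the squared Hellinger distance between its two laws, and let $t$ be the distance from $u$ to $\operatorname{span}\{u_k:k\in S\}$. Then:*

*(a) $\eta_\emptyset=0$.*

*(b) $\eta_S\lesssim\delta^2/\max\{\delta,\nu,t\}^2$.*

*(c) If $u'=-u$, then $\eta_S\lesssim\delta^2|S|/\nu^4$ for $\nu>0$.*

*Proof.* Claim (a) follows from radial symmetry.

For (b), we always have $\eta_S\le1$. Conditioning on $v$ gives $\eta_S\le\delta^2/(8\tau^2)$. It remains to show $\eta_S\lesssim\delta^2/t^2$ when $\delta\le t/2$.

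Choose a unit vector $z$ orthogonal to all $u_k$, $k\in S$, with $\langle z,u\rangle=t$. Put $M=I+z(u'-u)^\top/t$. Then $u^\top M=u'^\top$, and $u_k^\top M=u_k^\top$ for $k\in S$. Changing the row is therefore the same as replacing $v$ by $Mv$. The square root of the density of $Mv$ is $|\det M|^{-1/2}\phi(M^{-1}\cdot)$. For $\|M-I\|\le1/2$, this is smooth in $M$ and supported in a fixed ball. Data processing gives $\eta_S\lesssim\|M-I\|^2=\delta^2/t^2$.

For (c), parts (a) and (b) let us assume $1\le|S|\le\nu^2$. Take pure noise as the reference law, with expectation $\mathbb E_0$. Given $v$, let $L_\pm$ be the likelihood ratios of coordinate $i$ under $\pm u$, and let $L_S$ be that of the coordinates in $S$. The two densities are $f_\pm=\mathbb E_v[L_\pm L_S]$. Jensen's inequality and $\mathbb Ev=0$ give $f_\pm\gtrsim1$.

By symmetry, $\mathbb E_vL_+=\mathbb E_vL_-$, so
$$f_+-f_-=\mathbb E_v[(L_+-L_-)(L_S-1)].$$
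For fixed $v$, the two factors are independent under the reference law. Their second moments are
$$4\sinh\big(\langle u,v\rangle^2/\tau^2\big)\lesssim\delta^2/\nu^2\qquad\text{and}\qquad e^{\|W_Sv\|^2/\tau^2}-1\lesssim|S|/\nu^2 .$$
Thus $\eta_S\lesssim\mathbb E_0(f_+-f_-)^2\lesssim\delta^2|S|/\nu^4$. ∎

Including its sampling pattern, one column has squared Hellinger distance $\eta=p\,\mathbb E\eta_S$. Here $\mathbb P(|S|\ge k)\le\min\{1,pd_1\}^k$ and $\mathbb E|S|\le pd_1$. For the *sign pair* $u=-u'=\delta e_1/2$, Lemma 6 gives
$$d_2\eta\lesssim\delta^2\min\Big\{\frac{m_1}{\nu^2},\frac{p^2d_1d_2}{\nu^4}\Big\}\asymp\frac{\delta^2}{\psi_0^2},\qquad\psi_0:=\frac\nu{\sqrt{m_1}}+\frac{\nu^2}{p\sqrt{d_1d_2}}.\tag{19}$$
Note that $\psi_0\ge\psi_{\sf noise}$. If $r=1$, then $\psi_0\gtrsim\psi_-$, and (2) excludes $m_r\le c\log d$. So the sign pair alone suffices for rank one.

### B.3 Proof of Theorem 2(a)

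Let all rows except the last cycle through $e_1,\dots,e_r$, and let the last row be $u$ or $u'$. If $d_2\eta\le L/4$, the two error probabilities of any test sum to at least $\frac12(1-\eta)^{2d_2}\ge\frac12e^{-L}$. By (18), some model in $\mathcal P(\nu)$ then has $\mathsf L_{2,\infty}\gtrsim\delta/\sqrt{d_1}$ with probability at least $e^{-L}/5$.

It remains to choose $\delta$. Below, $c'$ is a small constant, and every choice is at most 1 by (2).

By (19), the sign pair permits $\delta=c'\sqrt L\,\psi_0$.

For $r\ge2$, take instead $u=r^{-1/2}(1,\dots,1)$, and let $u'$ be a unit vector at distance $\delta$ from it. If $|S|<r$, the rows in $S$ lie in a coordinate hyperplane, so $t\ge r^{-1/2}$. Lemma 6 gives
$$d_2\eta\lesssim m_1\delta^2+m_r\min\{1,\delta^2/\nu^2\}.$$
This permits $\delta=c'\sqrt L\min\{m_1^{-1/2},\nu m_r^{-1/2}\}$. If $m_r\le cL$, it permits $\delta=c'\sqrt{L/m_1}$. Taking the better of the two constructions proves the claim. ∎

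### B.4 Proof of Theorem 2(b)

Give each row outside $\mathcal I$ a pair $(u,u')$ at distance $\delta$, and select one member by an independent fair bit. Reveal the pairs to the estimator.

Suppose that $d_2\mathbb E\eta\le1/200$ for each such row, where the mean is over the pairs and the other bits. Flipping one bit then changes the law of the data by at most $1/10$ in average total variation. Every rule therefore misclassifies an expected fraction at least $0.45$ of the bits. It follows that it misclassifies at least a quarter of them with probability at least $1/4$.

Apply this to the rule that rounds each row of $\widehat W$ to the nearer member of its pair. Each error contributes at least $\delta^2/4$ to $\|\widehat W-W\|_{\rm F}^2$. By (18), some model in $\mathcal P(\nu)$ has $\mathsf L_2\gtrsim\delta$ with probability at least $1/5$.

By (19), sign pairs permit $\delta=c'\psi_0$.

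For $r\ge3$, take instead each $u$ independently and uniformly on the unit sphere, and let $u'$ be a unit vector at distance $\delta$ from it. Condition on $S$ and the other rows. Then $\mathbb P(t\le y)\lesssim y^2$ if $|S|\le r-2$, and $\mathbb P(t\le y)\lesssim y$ if $|S|=r-1$. Put $x=\max\{\delta,\nu\}$. Integrating Lemma 6(b), and using Lemma 6(a) for $S=\emptyset$, gives
$$d_2\mathbb E\eta\lesssim\delta^2\Big(m_1\log\frac e\delta+\frac{m_{r-1}}x+\frac{m_r}{x^2}\Big).$$
Since $r\ge3$, we have $m_{r-1}\le\sqrt{m_1m_r}$. By AM–GM, the middle term is dominated by the other two. Hence
$$d_2\mathbb E\eta\lesssim m_1\delta^2\log(e/\delta)+m_r\min\{1,\delta^2/\nu^2\}.$$
As $m_1\le d$, this permits $\delta=c'\min\{(m_1\log d)^{-1/2},\nu m_r^{-1/2}\}$. If $m_r\le c$, it permits $\delta=c'(m_1\log d)^{-1/2}$. Taking the better of the two constructions completes the proof. ∎
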